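# Multi-Split Tests with Any Learning Algorithm: the Average p-Value Can Be Nearly Squared Instead of Doubled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of variable importance for black-box predictors rely on a random split of the data. When several splits are used, the standard guarantee requires doubling the median or the average p-value. We show that the average carries much more evidence than this rule suggests. Suppose that the one-sided test statistic is asymptotically linear in the test sample and that at least a third of the data is used for training. For every learning algorithm, however unstable, the average p-value is then asymptotically dominated in the decreasing convex order by $\Phi(N/\sqrt2)$, where $N$ is standard normal. Its probability of falling below $x$ under the null hypothesis is at most of order $x^2\sqrt{\log(1/x)}$, and a 5% test may reject at 0.078 instead of 0.025. We obtain the exact worst case in this order for all training fractions up to one third. A test that learns nothing is least favourable if and only if the fraction does not exceed one third. The results apply to the variable importance test for restricted mean survival time predictions with right-censored data.

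## 1 Introduction

Sample splitting makes it possible to test a hypothesis about the output of a black-box learning algorithm. The algorithm is trained on one part of the data and a standard test is carried out on the other. The leave-one-covariate-out (LOCO) test of Lei et al. (2018) is of this type. So is its extension by Cwiling et al. (2023) to predictions of the restricted mean survival time (RMST) from right-censored data. The latter authors observe that a change of split can reverse their conclusions. They therefore turn to the rule of DiCiccio et al. (2020), which doubles the median or the average of the p-values from many splits. They point out that this loses power, and they leave the design of a dedicated multi-split procedure open.

The factor two comes from inequalities that hold under arbitrary dependence (see Rüger, 1978; Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020). For the average, it cannot be reduced by assuming exchangeability (see Choi and Kim, 2023). Less conservative calibrations require more of the learning algorithm. Guo and Shah (2025) use subsampling and assume that the aggregated statistic has a limit distribution. Chernozhukov et al. (2025) impose a concentration condition across splits, and Fava (2025) assumes that the fitted model converges. Such conditions are delicate for a variable importance test, since under the null hypothesis the two predictors may differ by pure noise. Without them, it is known that cross-validation improves on a single split in terms of moments (see Blum et al., 1999, and, for sharp variance bounds, the preprints arXiv:2612.41595 and arXiv:2612.42377). These results do not determine the tail of an aggregated p-value.

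In this work, we bound the whole distribution of the average p-value with no stability or convergence assumption on the learning algorithm. We only use the fact that the statistic of each split behaves like a sum over the test sample. The tail bound $2x$ is replaced by a bound of order $x^{2+o(1)}$, with an explicit gain at the usual levels. For training fractions up to one third, our distributional bound is attained. If in addition the algorithm happens to converge, the resulting test at level $\alpha$ is at least as powerful as an oracle test at level $\alpha/e$ that uses all the observations for testing.

The proof removes the learning algorithm through a reflection of the test sample. It then follows the scheme of the "Majority is Stablest" theorem of Mossel et al. (2010), which combines smoothing, an invariance principle and the inequality of Borell (1985). The use of the convex order to calibrate an averaged p-value goes back to Meng (1994).

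Section 2 gives the notations. The bound and its sharpness are presented in Section 3, and the calibrated test in Section 4. Section 5 treats right-censored data. The proofs are in Section 7.

## 2 Notations and assumptions

Let $D_n=(O_1,\dots,O_n)$ be i.i.d. observations with law $P$. A split is a training set $I\subset\{1,\dots,n\}$ of size $n_1$, drawn uniformly and independently of $D_n$. The test set has size $n_2=n-n_1$, and $n_1/n\to\rho\in(0,1)$. If the algorithm is randomized, its seed is regarded as part of the split. Both $P$ and the algorithm may change with $n$. We write $N$ for a standard normal variable and $\Phi$ for its distribution function.

Each split gives a statistic $\mathcal T_I$, large values of which are evidence against the null hypothesis. Under that hypothesis, we assume that

$$
\mathcal T_I\le X_I+o_{\mathbb P}(1),\qquad X_I=\frac1{\sqrt{n_2}}\sum_{i\notin I}f_I(O_i). \tag{1}
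$$

The function $f_I$ depends measurably on the split and on the training observations only. It satisfies, for all $\epsilon>0$,

$$
\int f_I\,dP=0,\qquad \int f_I^2\,dP=1,\qquad \int f_I^2\,\mathbb 1\{|f_I|>\epsilon\sqrt n\}\,dP\to0\ \text{ in probability.} \tag{2}
$$

These are the usual conditions for the normal approximation on a single split. The inequality in (1) allows for a composite null hypothesis. The functions $f_I$ need not converge, and nothing is assumed about the relation between the functions learned on different splits.

For a fixed $\lambda>0$, define

$$
p_I=\Phi(-\lambda\mathcal T_I),\qquad \bar p_n=\mathbb E[p_I\mid D_n],\qquad \bar p_{n,M}=\frac1M\sum_{l=1}^Mp_{I_l},
$$

where $I_1,\dots,I_M$ are independent splits. We set $\bar p_{n,\infty}=\bar p_n$. The main case is $\lambda=1$, where $p_I$ is the ordinary p-value. Finally, let

$$
\rho_\lambda=\frac{\lambda^2}{1+2\lambda^2},\qquad \kappa(\rho)=\lambda\sqrt{\frac{1-\rho}{1+\lambda^2\rho}},\qquad \kappa_*=\kappa(\rho\wedge\rho_\lambda).
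$$

For $\lambda=1$ we have $\rho_\lambda=1/3$, and $\kappa_*=1/\sqrt2$ for every $\rho\ge1/3$.

## 3 Distribution of the average p-value

### 3.1 A bound for every learning algorithm

The doubling rule expresses the fact that $\bar p_n$ is no more dispersed than a uniform variable, that is, than $\Phi(N)$. Our main result replaces $N$ by $\kappa_*N$, where $\kappa_*<1$.

**Theorem 1.** *Assume (1) and (2). For every continuous, convex and nonincreasing function $\psi$ on $[0,1]$,*

$$
\limsup_{n\to\infty}\mathbb E\,\psi(\bar p_n)\le\mathbb E\,\psi\big(\Phi(\kappa_*N)\big). \tag{3}
$$

The role of the value $1/3$ can be explained as follows. A p-value is the probability that the test sum, perturbed by an independent Gaussian noise of equal variance, is negative. The perturbed test sample explains a share $(1-\rho)/2$ of the variance of a full-sample sum, and the training sample explains a share $\rho$. Changing the sign of the perturbed test sample reverses the outcome, whatever has been learned. The original and reflected samples have covariance $\rho-(1-\rho)/2$. This is nonpositive exactly when $\rho\le1/3$, and Borell's inequality then identifies the extremal case.

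**Remark 1.** The validity of each split is not enough for such a result. Suppose that the $O_i$ are uniform on $[0,1]$, and take the fractional part of $\sum_{i\le n}O_i$ as the p-value. It is uniform given any training set and is the same for all splits, so that averaging gains nothing.

### 3.2 Sharpness

We call *fixed test* the case where $\mathcal T_I=X_I$ and $f_I=f$ is deterministic.

**Theorem 2.** *For a fixed test, $\bar p_n$ converges in distribution to $\Phi(\kappa(\rho)N)$. Hence, if $\rho\le\rho_\lambda$, equality is attained in (3) for all $\psi$ simultaneously.*

*If $\rho>\rho_\lambda$, there is an algorithm satisfying (1) and (2) for which $\bar p_n$ converges in distribution to a variable $B$ with*

$$
\liminf_{x\to0}\frac{\mathbb P(B\le x)}{\mathbb P(\Phi(\kappa(\rho)N)\le x)}\ge2 .
$$

*Consequently, (3) holds for all algorithms with $\kappa(\rho)$ in place of $\kappa_*$ if and only if $\rho\le\rho_\lambda$.*

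## 4 Calibrated multi-split test

### 4.1 Level

Let $B_\infty=\Phi(\kappa_*N)$. For finite $M$, let $MB_M$ be binomial with parameters $(M,B_\infty)$ given $B_\infty$. Denote by $q_M$ the quantile function of $B_M$, and set

$$
c_{\alpha,M}=\frac1\alpha\int_0^\alpha q_M(u)\,du,\qquad\text{so that}\qquad c_{\alpha,\infty}=\frac1\alpha\int_0^\alpha\Phi\big(\kappa_*\Phi^{-1}(u)\big)\,du .
$$

The calibrated test rejects when $\bar p_{n,M}\le c_{\alpha,M}$.

**Theorem 3.** *Assume (1) and (2). Let $\alpha\in(0,1)$ and $M\in\{1,2,\dots,\infty\}$ be such that $c_{\alpha,M}>0$. Then*

$$
\limsup_{n\to\infty}\mathbb P(\bar p_{n,M}\le c_{\alpha,M})\le\alpha .
$$

*The threshold $c_{\alpha,\infty}$ is also valid when $M=M_n\to\infty$. Moreover,*

$$
\limsup_{n\to\infty}\mathbb P(\bar p_n\le x)\le e\,\Phi\big(\Phi^{-1}(x)/\kappa_*\big) \tag{4}
$$

*for every $x>0$ such that the right-hand side is at most $1/2$.*

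For $\lambda=1$ and $\rho\ge1/3$, the right-hand side of (4) is equivalent to $e\,x^2\sqrt{2\pi\log(1/x)}$ as $x\to0$. For $\rho\le\rho_\lambda$, Theorem 2 shows that (4) is sharp up to the factor $e$.

Table 1 gives the thresholds for a large number of splits. With $M=50$, as in the simulations of Cwiling et al. (2023), the threshold at the 5% level is about 0.063.

| Level $\alpha$ | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|
| Doubling rule, $\alpha/2$ | 0.05 | 0.025 | 0.005 | 0.0005 |
| Calibrated test, $c_{\alpha,\infty}$ | 0.116 | 0.078 | 0.032 | 0.0094 |

*Table 1: Rejection thresholds for the average p-value when $\lambda=1$ and $\rho\ge1/3$, obtained by numerical integration.*

### 4.2 Power

To compare the procedures, consider an algorithm that converges and a local alternative of size $\mu$.

**Proposition 1.** *Suppose that*

$$
\mathcal T_I=n_2^{-1/2}\sum_{i\notin I}f(O_i)+\mu\sqrt{1-\rho}+o_{\mathbb P}(1),
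$$

*where $f$ is deterministic and satisfies (2). Let $W_n^*=n^{-1/2}\sum_{i\le n}f(O_i)+\mu$ be the statistic of an oracle that knows $f$ and tests on all the data. Then*

$$
\bar p_n=\Phi(-\kappa(\rho)W_n^*)+o_{\mathbb P}(1),\qquad \operatorname{median}(\mathcal T_I\mid D_n)=\sqrt{1-\rho}\,W_n^*+o_{\mathbb P}(1).
$$

*If $\rho\le\rho_\lambda$ and $\alpha\le1/2$, the limiting power of the calibrated test with $M=\infty$ is at least that of the oracle test at level $\alpha/e$.*

Each procedure thus rejects asymptotically when $W_n^*$ exceeds a constant, given in Table 2. A larger $\lambda$ is useful with equal halves: for $\rho=1/2$ and $\lambda=3$, the constant of the calibrated test falls to 2.06.

| | Doubled average | Doubled median | Calibrated test | Oracle |
|---|---|---|---|---|
| $\rho=1/3$ | 2.77 | 2.40 | 2.00 | 1.64 |
| $\rho=1/2$ | 3.39 | 2.77 | 2.45 | 1.64 |

*Table 2: Value of $W_n^*$ needed to reject at the 5% level, for $\lambda=1$ and $M=\infty$.*

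## 5 Variable importance with right-censored data

We now return to the setting of Cwiling et al. (2023). Let $T^*$ be the event time, $C$ the censoring time and $Z$ the covariates. We observe $O=(T,\delta,Z)$, where $T=T^*\wedge C$ and $\delta=\mathbb 1\{T^*\le C\}$. The distribution functions of $T^*$, $C$ and $T$ are $F$, $G$ and $H$, and $\tau$ is the time horizon.

On a split $I$, two RMST predictors $\hat\mu_I$ and $\hat\mu_I^{(-k)}$ are trained with and without the $k$th variable. Define

$$
A_I=\big\{(t,z):t\le\tau,\ |t-\hat\mu_I^{(-k)}(z)|\ge|t-\hat\mu_I(z)|\big\},\qquad \pi_I=P\big((T^*,Z)\in A_I\mid T^*\le\tau\big).
$$

The probability refers to a new individual, and the variable is important on this split if $\pi_I>1/2$.

Let $\omega=\delta\,\mathbb 1\{T\le\tau\}/(1-G(T-))$. Let $\hat\omega_i$ be its value at $O_i$ when $G$ is replaced by its Kaplan–Meier estimator $\hat G$ on the test set. The statistic is

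$$
\mathcal T_I=\frac{\sqrt{n_2}\,(\hat\pi_I-1/2)}{\hat\sigma_I},\qquad \hat\pi_I=\frac{\sum_{i\notin I}\mathbb 1_{A_I}(T_i,Z_i)\,\hat\omega_i}{\sum_{i\notin I}\hat\omega_i},
$$

with $\mathcal T_I=-\infty$ if a denominator vanishes.

To specify $\hat\sigma_I$, put

$$
\varphi_I(t,z)=\frac{(\mathbb 1_{A_I}(t,z)-\pi_I)\mathbb 1\{t\le\tau\}}{F(\tau)},\qquad \bar\varphi_I(u)=\int\varphi_I(T^*,Z)\mathbb 1\{T^*>u\}\,dP .
$$

With $M^G(u)=\mathbb 1\{T\le u,\delta=0\}-\int_0^{u\wedge T}dG/(1-G)$, the influence function of $\hat\pi_I$ is

$$
\phi_I(O)=\varphi_I(T,Z)\,\omega+\int_0^\tau\frac{\bar\varphi_I(u)}{1-H(u)}\,dM^G(u).
$$

We take for $\hat\sigma_I^2$ the test-sample mean of $\hat\phi_I^2$. In $\hat\phi_I$, the function $G$, its cumulative hazard and $H$ are replaced by their Kaplan–Meier, Nelson–Aalen and empirical estimators. The quantities $\pi_I$, $F(\tau)$ and $\bar\varphi_I$ are replaced by their $\hat\omega$-weighted estimators.

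**Theorem 4.** *Let the law of $(T^*,C,Z)$ be fixed, with $C$ independent of $(T^*,Z)$, $F$ and $G$ continuous, $F(\tau)>0$ and $H(\tau)<1$. If $\mathbb P(\pi_I\le1/2)\to1$, then (1) and (2) hold, whatever the algorithms producing the two predictors. In particular, Theorems 1 and 3 apply.*

**Remark 2.** A conclusion is also available when the variable is important on some splits only. Setting $\mathcal T_I=-\infty$ whenever $\pi_I>1/2$ makes (1) hold with no null hypothesis. This increases $\bar p_n$ by at most $\mathbb P(\pi_I>1/2\mid D_n)$. With asymptotic probability at least $1-\alpha$, the proportion of splits on which the variable is important therefore exceeds $c_{\alpha,\infty}-\bar p_n$.

## 6 Conclusion

The dependence between random splits is much more constrained than arbitrary or exchangeable dependence, even when the learning algorithm is unrestricted. This leads to the following procedure, which requires no more model fits than the doubling rule.

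1. Draw $M$ independent splits, with at least a third of the data used for training.
2. Compute the one-sided p-value of each split and take the average.
3. Reject when the average is at most $c_{\alpha,M}$, with $M$ large enough for this threshold to be positive.

Like the single-split test, the procedure is justified as $n\to\infty$ at a fixed level. Theorem 4 keeps the independent censoring assumption of Cwiling et al. (2023). Theorems 1 and 3 apply to any other censoring model for which (1) and (2) can be verified on a single split.

For $\rho>\rho_\lambda$, we do not know the exact worst case. With ordinary p-values and equal halves, our results place the worst-case probability of $\{\bar p_n\le x\}$ between $x^{3+o(1)}$ and $x^{2+o(1)}$.

## 7 Technical proofs

### 7.1 Proofs for Section 3

Throughout, let

$$
\theta=\frac{\lambda^2}{1+\lambda^2},\qquad s=\theta(1-\rho),\qquad L(\beta)=\int_0^\beta\Phi\big(\kappa_*\Phi^{-1}(u)\big)\,du .
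$$

The function $L$ is convex and 1-Lipschitz on $[0,1]$. Note that $\kappa(\rho)^2=s/(1-s)$, and that $\rho\le\rho_\lambda$ if and only if $\rho\le s$.

Let $\Gamma_r(a,b)=\mathbb P(N_1\le\Phi^{-1}(a),N_2\le\Phi^{-1}(b))$, where $(N_1,N_2)$ is a standard bivariate normal pair with correlation $r$. We use the inequality of Borell (1985) in the following form. Let $X,X'$ be jointly Gaussian standard vectors in $\mathbb R^\nu$ with cross-covariance $r\,\mathrm{Id}$, $|r|<1$. If $u,v:\mathbb R^\nu\to[0,1]$ have Gaussian means $a$ and $b$, then

$$
\Gamma_{-|r|}(a,b)\le\mathbb E[u(X)v(X')]\le\Gamma_{|r|}(a,b). \tag{5}
$$

Borell's theorem gives the upper bound for $r\ge0$ and indicator functions. It extends to $[0,1]$-valued functions because the expectation is linear in each of $u$ and $v$, and is thus maximized by indicators. The other cases follow by replacing $v$ with $1-v$ or $v(-\,\cdot)$.

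**Lemma 1.** *Let $U,Y,Y'$ be independent standard Gaussian vectors in $\mathbb R^\nu$, and let*

$$
W^\pm=\sqrt\rho\,U\pm\sqrt s\,Y+\sqrt{1-\rho-s}\,Y' .
$$

*Let $h:\mathbb R^\nu\to[0,1]$ have Gaussian mean $\beta$, and put $h^\pm=\mathbb E[h(W^\pm)\mid U,Y]$. Then $\frac12\mathbb E\min(h^+,h^-)\ge L(\beta)$.*

*Proof.* Suppose first that $\rho\le\rho_\lambda$. The standard vectors $X^\pm=(\sqrt\rho\,U\pm\sqrt s\,Y)/\sqrt{\rho+s}$ have correlation $r=(\rho-s)/(\rho+s)\le0$. We have $h^\pm=\ell(X^\pm)$ for a single function $\ell$.

Let $\ell^*$ be the decreasing rearrangement of $\ell(X^+)$ on $(0,1)$, and let $\Delta(v)=\Gamma_r(v,v)$. The lower bound in (5), applied to the level sets of $\ell$, gives

$$
\mathbb E\min(h^+,h^-)=\int_0^1\mathbb P(h^+>t,h^->t)\,dt\ge\int_0^1\Delta\big(\mathbb P(h^+>t)\big)\,dt=\int_0^1\ell^*(v)\Delta'(v)\,dv . \tag{6}
$$

The vectors $X^+$ and $W^+$ have correlation $\sqrt{\rho+s}$. The upper bound in (5) gives

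$$
\int_0^v\ell^*=\sup\big\{\mathbb E[u(X^+)h(W^+)]:0\le u\le1,\ \mathbb Eu(X^+)=v\big\}\le\Gamma_{\sqrt{\rho+s}}(v,\beta). \tag{7}
$$

Consider the half-space $h_0(w)=\mathbb 1\{w_1\le\Phi^{-1}(\beta)\}$. The associated function $\ell_0$ is a decreasing function of the first coordinate, so (6) and (7) are equalities for $h_0$. Hence $K(v)=\int_0^v(\ell^*-\ell_0^*)$ is nonpositive, and it vanishes at $0$ and $1$. The derivative

$$
\Delta'(v)=2\Phi\Big(\sqrt{\tfrac{1-r}{1+r}}\,\Phi^{-1}(v)\Big)
$$

is bounded and increasing. Integration by parts yields $\int(\ell^*-\ell_0^*)\Delta'=-\int K\,d\Delta'\ge0$. Therefore $\mathbb E\min(h^+,h^-)\ge\mathbb E\min(h_0^+,h_0^-)$.

The last minimum equals $h_0^+$ when $Y_1>0$ and $h_0^-$ when $Y_1<0$. Also, $\mathbb P(Y_1>0\mid W_1^+=w)=\Phi(\kappa(\rho)w)$. By symmetry,

$$
\tfrac12\mathbb E\min(h_0^+,h_0^-)=\mathbb P\big(W_1^+\le\Phi^{-1}(\beta),\,Y_1>0\big)=L(\beta).
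$$

Now suppose that $\rho>\rho_\lambda$. Define $b$ by $1-b=(1-\rho)/(1-\rho_\lambda)$, and write $\sqrt\rho\,U=\sqrt b\,U'+\sqrt{(1-b)\rho_\lambda}\,U''$ with independent standard vectors $U',U''$. Then $W^\pm=\sqrt b\,U'+\sqrt{1-b}\,\tilde W^\pm$, where $\tilde W^\pm$ is built from $(U'',Y,Y')$ with the fraction $\rho_\lambda$. Apply the first case conditionally on $U'$ to $h(\sqrt b\,U'+\sqrt{1-b}\,\cdot)$, and conclude by the convexity of $L$. ∎

A polynomial in $n$ vector arguments is called *multi-affine* if it is affine in each argument. We write $\mathrm{Inf}_i(R)$ for the sum of the squared coefficients of the monomials of $R$ that involve the $i$th argument. When the arguments are independent and centered with identity covariance, these monomials are orthonormal. The next lemma is a form of the invariance principle of Mossel et al. (2010) in which some arguments are left unchanged.

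**Lemma 2.** *Let $(V_i)_{i\le n}$ and $(V_i')_{i\le n}$ be two sequences of independent centered vectors with identity covariance and $\mathbb E|V_i|^4,\mathbb E|V_i'|^4\le K$. Suppose that $V_i$ and $V_i'$ have the same dimension for all $i$, and the same law for $i\in J$. If $R$ is multi-affine of degree at most $d$ and $\Psi$ is 1-Lipschitz, then*

$$
|\mathbb E\Psi(R(V))-\mathbb E\Psi(R(V'))|\le C_{K,d}\Big(\sum_{i\notin J}\mathrm{Inf}_i(R)^{3/2}\Big)^{1/3}.
$$

*Proof.* Write $R=R_0+\langle R_1,V_n\rangle$. Using $4|xy^3|\le2x^2y^2+2y^4$ and $K\ge1$,

$$
\mathbb ER^4\le\mathbb ER_0^4+8\,\mathbb E[R_0^2|R_1|^2]+3K\,\mathbb E|R_1|^4\le\Big(\|R_0\|_4^2+4\sqrt K\sum_j\|R_{1,j}\|_4^2\Big)^2 .
$$

By induction on $n$, $\|R\|_4^2\le(4\sqrt K)^d\|R\|_2^2$. This also holds when some arguments are taken from an independent copy of the second sequence.

For $t>0$, convolution gives a function $\Psi_t$ with $|\Psi_t-\Psi|\le t$ and $|\Psi_t'''|\le C/t^2$. Replace $V_i$ by $V_i'$ for $i\notin J$, one index at a time. At each step, the terms of order at most two in Taylor's formula have the same expectation. The remainder is at most $C_{K,d}\,t^{-2}\,\mathrm{Inf}_i(R)^{3/2}$, by the moment bound applied to the part of $R$ that involves the $i$th argument. It remains to sum over $i$ and optimize in $t$. ∎

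We next treat observations with finitely many values. Fix $m\ge2$, and let $x_1,\dots,x_n$ be independent and uniform on $\{1,\dots,m\}$. Choose $\chi:\{1,\dots,m\}\to\mathbb R^{m-1}$ whose coordinates form an orthonormal basis of the centered functions, and put $\chi_i=\chi(x_i)$. Every function $h$ of $x$ has an orthogonal (Hoeffding) decomposition $h=\sum_Ah_A$ over the subsets $A$ of $\{1,\dots,n\}$, where $h_A$ is multilinear in $(\chi_i)_{i\in A}$.

**Lemma 3.** *Fix a sequence $\eta_n\to0$. Let $X_I=\sum_{i\notin I}\langle a_i,\chi_i\rangle$, where the vectors $a_i$ depend only on the split and on $(x_j)_{j\in I}$, with $\sum_{i\notin I}|a_i|^2=1$ and $\max_i|a_i|\le\eta_n$. Then*

$$
\mathbb E[h\,\Phi(-\lambda X_I)]\ge L(\mathbb Eh)-o(1),
$$

*uniformly over these coefficients and over $h:\{1,\dots,m\}^n\to[0,1]$.*

*Proof.* Fix $\epsilon>0$. In this proof, write $\beta=\mathbb Eh$, $p_I=\Phi(-\lambda X_I)$ and $\bar p=\mathbb E[p_I\mid x]$. Let $\mathbb E_I$ denote expectation over the split. All bounds below are uniform in $h$ and in the coefficients.

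*Step 1: reduction to a polynomial of bounded degree.* The map $\Phi(-\lambda\,\cdot)$ is $\lambda$-Lipschitz. For $i\notin I$, the variance of $p_I$ with respect to $x_i$ alone is thus at most $\lambda^2|a_i|^2$. It follows that, for each split,

$$
\sum_A(1+|A\setminus I|)\,\|(p_I)_A\|_2^2\le1+\lambda^2 .
$$

For a set $A$ of size $j$, Vandermonde's identity gives

$$
\mathbb E_I\frac1{1+|A\setminus I|}=\frac1{j+1}\sum_{l\ge0}\frac{\binom{j+1}{l+1}\binom{n-j}{n_2-l}}{\binom n{n_2}}\le\frac{n+1}{(j+1)(n_2+1)} .
$$

Since $\bar p_A=\mathbb E_I(p_I)_A$, the Cauchy–Schwarz inequality gives

$$
\|\bar p_A\|_2^2\le\mathbb E_I\Big[\frac1{1+|A\setminus I|}\Big]\;\mathbb E_I\big[(1+|A\setminus I|)\|(p_I)_A\|_2^2\big].
$$

Summing over $A$, we obtain

$$
\sum_A|A|\,\|\bar p_A\|_2^2\le(1+\lambda^2)\frac{n+1}{n_2+1}\le C. \tag{8}
$$

For $\gamma\in(0,1)$, let $\tilde h=\sum_A(1-\gamma)^{|A|}h_A$. This is the expectation of $h$ after each coordinate is resampled with probability $\gamma$, so $0\le\tilde h\le1$. Since $(1-(1-\gamma)^j)^2\le\gamma j$, inequality (8) gives $|\mathbb E[(h-\tilde h)\bar p]|\le\sqrt{C\gamma}$.

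Let $Q(\chi_1,\dots,\chi_n)$ be the part of $\tilde h$ of degree at most $d$. Then $\|Q-\tilde h\|_2\le(1-\gamma)^d$. We can therefore choose $\gamma$, and then $d$, independently of $n$, so that

$$
\mathbb E[h\,p_I]\ge\mathbb E[Q\,p_I]-2\epsilon,\qquad \mathbb E\operatorname{dist}(Q,[0,1])\le\epsilon. \tag{9}
$$

Moreover, $\mathbb EQ=\beta$, $\|Q\|_2\le1$ and $\sum_i\mathrm{Inf}_i(Q)\le d$.

Let $J=\{i:\mathrm{Inf}_i(Q)>\eta_n\}$. This set is deterministic, and

$$
|J|\le d/\eta_n,\qquad \sum_{i\notin J}\mathrm{Inf}_i(Q)^{3/2}\le d\sqrt{\eta_n}. \tag{10}
$$

In particular, $\sum_{i\in J\setminus I}|a_i|^2\le d\eta_n$. Deleting these coefficients and renormalizing changes $X_I$ by $o(1)$ in $L^2$, and hence changes $\mathbb E[Qp_I]$ by $o(1)$. From now on, $a$ is a unit vector supported on $S=(I\cup J)^c$, with $\max_i|a_i|\le2\eta_n$.

*Step 2: a Gaussian test sample.* Condition on the split and on $\chi_{S^c}$. This fixes $a$. Replace the $\chi_i$, $i\in S$, by independent standard Gaussian vectors $g_i$, one at a time. As a function of its $i$th argument $v$, the product $Qp_I$ has the form

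$$
(Q_0+\langle Q_i,v\rangle)\,\Phi\big(-\lambda(X_0+\langle a_i,v\rangle)\big),
$$

where $Q_0$, $Q_i$ and $X_0$ do not involve $v$. It differs from a quadratic polynomial in $v$ by at most $C(|Q_0||a_i|^3+|Q_i||a_i|^2)|v|^3$. The quadratic polynomial has the same expectation at $\chi_i$ and at $g_i$.

Let $\|\cdot\|$ denote the conditional $L^2$ norm. For multi-affine polynomials, it does not depend on which arguments have been replaced. Thus $\|Q_0\|\le\|Q\|$ and $\sum_{i\in S}\|Q_i\|^2\le d\|Q\|^2$. By the Cauchy–Schwarz inequality, the total conditional error is at most $C\eta_n(1+\sqrt d)\|Q\|$, with $C$ depending only on $m$ and $\lambda$. As $\mathbb E\|Q\|\le1$,

$$
\mathbb E[Qp_I]=\mathbb E\big[Q(\chi_{S^c},g_S)\,\Phi(-\lambda\langle a,g_S\rangle)\big]+o(1). \tag{11}
$$

*Step 3: reflection.* Let $g'$ be an independent copy of $g$, and let $y=(\lambda g+g')/\sqrt{1+\lambda^2}$. Keep the conditioning of Step 2. Since $|a|=1$,

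$$
\Phi(-\lambda\langle a,g_S\rangle)=\mathbb P(\langle a,y_S\rangle<0\mid g).
$$

Given $y$, the $g_i$ are independent with means $\sqrt\theta\,y_i$. Put $Q^\pm=Q(\chi_{S^c},\pm\sqrt\theta\,y_S)$. Because $Q$ is multi-affine, the expectation on the right of (11) equals $\mathbb E[Q^+\mathbb 1\{\langle a,y_S\rangle<0\}]$. The vector $y$ has the same law as $-y$, so this is

$$
\tfrac12\mathbb E\big[Q^+\mathbb 1\{\langle a,y_S\rangle<0\}+Q^-\mathbb 1\{\langle a,y_S\rangle>0\}\big]\ \ge\ \tfrac12\mathbb E\min(Q^+,Q^-). \tag{12}
$$

The right-hand side no longer involves the learning algorithm. It equals $\beta/2-\mathbb E|Q^+-Q^-|/4$.

*Step 4: averaging over the split.* Let $I^0$ contain each index independently with probability $\rho$. We can obtain $I$ from $I^0$ by adding or removing uniformly chosen indices. Under this coupling,

$$
\mathbb P(i\in I\triangle I^0)=\mathbb E\big||I^0|-n_1\big|/n=o(1)\quad\text{for every } i.
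$$

Replacing $I$ by $I^0$ affects only the components of $Q^\pm$ whose index set meets $I\triangle I^0$. The changes in distinct components are orthogonal. Hence $Q^\pm$ changes by at most $4d\max_i\mathbb P(i\in I\triangle I^0)=o(1)$ in squared $L^2$ norm.

After this replacement, for $i\notin J$, the $i$th argument of $Q^\pm$ is $\sqrt\rho\,U_i\pm\sqrt s\,Y_i$, where

$$
U_i=\frac{\mathbb 1\{i\in I^0\}\,\chi_i}{\sqrt\rho},\qquad Y_i=\frac{\mathbb 1\{i\notin I^0\}\,y_i}{\sqrt{1-\rho}} .
$$

The vectors $(U_i,Y_i)$ are independent and centered, with identity covariance and bounded fourth moments. The difference $Q^+-Q^-$ is multi-affine of degree at most $d$ in these vectors and in $(\chi_i)_{i\in J}$. Since $\rho+s\le1$, its $i$th influence is at most $4\,\mathrm{Inf}_i(Q)$. By Lemma 2 and (10), replacing all the $(U_i,Y_i)$ by standard Gaussian vectors changes $\mathbb E|Q^+-Q^-|$ by $o(1)$. The means $\mathbb EQ^\pm=\beta$ are unchanged.

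*Step 5: the Gaussian bound.* Let $q=Q(\chi_J,\cdot)$, and let $\bar q$ be its truncation to $[0,1]$. In the notation of Lemma 1, multi-affinity now gives $Q^\pm=\mathbb E[q(W^\pm)\mid U,Y,\chi_J]$. Lemma 2, applied to $Q$ with $\Psi=\operatorname{dist}(\cdot,[0,1])$, together with (9) and (10), gives

$$
\mathbb E|q(W^\pm)-\bar q(W^\pm)|\le\epsilon+o(1).
$$

Apply Lemma 1 to $\bar q$ conditionally on $\chi_J$. Since $L$ is convex and 1-Lipschitz,

$$
\tfrac12\mathbb E\min(Q^+,Q^-)\ge\mathbb E\,L\big(\mathbb E[\bar q(W^+)\mid\chi_J]\big)-\epsilon-o(1)\ge L(\beta)-2\epsilon-o(1).
$$

With (9), (11) and (12), this gives $\mathbb E[hp_I]\ge L(\beta)-4\epsilon-o(1)$. As $\epsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* We first show that, for any $[0,1]$-valued functions $h_n$ of $D_n$,

$$
\mathbb E[h_n\bar p_n]\ge L(\mathbb Eh_n)-o(1). \tag{13}
$$

By (1), it is enough to prove this with $\mathcal T_I=X_I$. By (2), we can truncate $f_I$ at a level $o(\sqrt n)$ and recenter it, while changing $X_I$ by $o(1)$ in $L^2$. We may thus assume that $f_I$ is centered, that $|f_I|\le\eta_n\sqrt{n_2}$ with $n_2^{-1/2}\le\eta_n\to0$, and that $\int f_I^2dP$ is at most one and tends to one in probability.

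Fix $m\ge2$. Draw an array $(O_i^j)_{i\le n,j\le m}$ of i.i.d. observations with law $P$, and independent uniform labels $x_i\in\{1,\dots,m\}$. We can realize the data as $O_i=O_i^{x_i}$. For $i\notin I$, write

$$
f_I(O_i^j)/\sqrt{n_2}=b_i+\langle a_i^0,\chi(j)\rangle,\qquad j=1,\dots,m .
$$

Then $|a_i^0|\le\eta_n$. Given the split and the training observations, the rows $i\notin I$ of the array are independent samples from $P$. It follows that $\mathbb E(\sum_{i\notin I}b_i)^2\le1/m$. Similarly, $\sigma^2=\sum_{i\notin I}|a_i^0|^2$ has conditional mean $(1-1/m)\int f_I^2dP$ and conditional variance at most $\eta_n^2$. Thus $\sigma^2\to1-1/m$ in $L^1$.

Put $a_i=a_i^0/\sigma$ if $\sigma\ge1/2$. On the complementary event, whose probability tends to zero, take fixed vectors $a_i$ of norm $n_2^{-1/2}$. Then $X_I'=\sum_{i\notin I}\langle a_i,\chi_i\rangle$ satisfies

$$
\mathbb E|X_I-X_I'|\le m^{-1/2}+m^{-1}+o(1).
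$$

Given the array, $h_n$ is a function of the labels, and $X_I'$ satisfies the conditions of Lemma 3 with the sequence $2\eta_n$. The error in that lemma is uniform, so we can integrate over the array. By the convexity of $L$,

$$
\mathbb E[h_n\Phi(-\lambda X_I)]\ge L(\mathbb Eh_n)-2\lambda m^{-1/2}-o(1).
$$

Letting $m\to\infty$ proves (13).

For $c\in[0,1]$, take $h_n=\mathbb 1\{\bar p_n<c\}$ in (13). This gives

$$
\mathbb E(c-\bar p_n)_+\le\sup_{\beta\in[0,1]}\{c\beta-L(\beta)\}+o(1)=\mathbb E\big(c-\Phi(\kappa_*N)\big)_++o(1).
$$

Every continuous, convex and nonincreasing function on $[0,1]$ is, up to an additive constant, a uniform limit of nonnegative combinations of the functions $(c-\cdot)_+$. This proves (3). ∎

*Proof of Theorem 2.* Let $f$ be deterministic and satisfy (2). Let $U_I$, $V_I$ and $W_n$ be the standardized sums of $f(O_i)$ over the training set, the test set and the whole sample. With $\rho_n=n_1/n$ and $\xi_I=\sqrt{\rho_n}V_I-\sqrt{1-\rho_n}U_I$, we have

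$$
U_I=\sqrt{\rho_n}\,W_n-\sqrt{1-\rho_n}\,\xi_I,\qquad V_I=\sqrt{1-\rho_n}\,W_n+\sqrt{\rho_n}\,\xi_I .
$$

For independent splits $I$ and $I'$, $|I\cap I'|/n\to\rho^2$ in probability. By the Lindeberg central limit theorem, $(W_n,\xi_I,\xi_{I'})$ then converges to three independent standard normal variables.

Let $u$ be bounded and almost everywhere continuous on $\mathbb R^2$. Suppose that

$$
\bar u(w)=\mathbb E\,u\big(\sqrt\rho\,w-\sqrt{1-\rho}\,N,\ \sqrt{1-\rho}\,w+\sqrt\rho\,N\big)
$$

is continuous. The second moment of $\mathbb E[u(U_I,V_I)\mid D_n]-\bar u(W_n)$ equals

$$
\mathbb E\big[(u(U_I,V_I)-\bar u(W_n))(u(U_{I'},V_{I'})-\bar u(W_n))\big],
$$

which tends to zero. Hence

$$
\mathbb E[u(U_I,V_I)\mid D_n]=\bar u(W_n)+o_{\mathbb P}(1). \tag{14}
$$

For a fixed test, $u(x,y)=\Phi(-\lambda y)$ and $\bar u(w)=\Phi(-\kappa(\rho)w)$. This proves the first claim.

Now let $\rho>\rho_\lambda$, and take $f_I=\operatorname{sign}(U_I)f$ and $\mathcal T_I=X_I$, with $\operatorname{sign}(0)=1$. By (14), $\bar p_n$ converges in distribution to $B=\bar u(N)$, where $u(x,y)=\Phi(-\lambda\operatorname{sign}(x)y)$. The function $\bar u$ is even. Bounding $u$ by one when $x<0$ gives

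$$
\bar u(w)\le\Phi(-\kappa(\rho)w)+\Phi\big(-w\sqrt{\rho/(1-\rho)}\big).
$$

The condition $\rho>\rho_\lambda$ is equivalent to $\rho/(1-\rho)>\kappa(\rho)^2$. The second term is thus negligible compared with the first as $w\to\infty$.

Write $F_0(x)=\Phi(\Phi^{-1}(x)/\kappa(\rho))$ for the distribution function of $\Phi(\kappa(\rho)N)$. For every $\epsilon>0$ and all small $x$, we obtain $\mathbb P(B\le x)\ge2F_0(x/(1+\epsilon))$. By Mills' ratio, $xF_0'(x)/F_0(x)\to\kappa(\rho)^{-2}$ as $x\to0$, so that

$$
F_0(x/(1+\epsilon))/F_0(x)\to(1+\epsilon)^{-1/\kappa(\rho)^2}.
$$

This proves the second claim. Integrating in $x$ shows that the inequality with $\kappa(\rho)$ fails for $\psi=(c-\cdot)_+$ when $c$ is small. ∎

### 7.2 Proofs for Section 4

*Proof of Theorem 3.* Let $\psi$ be as in Theorem 1, and let $M$ be finite. Given the data and the splits, draw independent Bernoulli variables with parameters $p_{I_1},\dots,p_{I_M}$. Given the data only, they are i.i.d. with parameter $\bar p_n$. By Jensen's inequality, $\mathbb E\psi(\bar p_{n,M})\le\mathbb E\psi_M(\bar p_n)$, where $\psi_M$ is the Bernstein polynomial of $\psi$ of order $M$. This polynomial is convex and nonincreasing. Theorem 1 therefore gives

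$$
\limsup_n\mathbb E\psi(\bar p_{n,M})\le\mathbb E\psi(B_M),
$$

and the same holds for $M=\infty$.

Put $q=q_M(\alpha)$ and $c=c_{\alpha,M}$. Since $c>0$ and $q_M(0+)=0$, we have $c<q$. By Markov's inequality,

$$
\limsup_n\mathbb P(\bar p_{n,M}\le c)\le\frac{\mathbb E(q-B_M)_+}{q-c}=\frac{\int_0^\alpha(q-q_M(u))\,du}{q-c}=\alpha .
$$

If $M_n\to\infty$, then $\mathbb E|\bar p_{n,M_n}-\bar p_n|\to0$, and the argument for $M=\infty$ applies.

To prove (4), let $\alpha\le1/2$ and $z=\mathbb E[N\mid\Phi(N)\le\alpha]$. The convexity of $\Phi$ on the negative half-line gives $c_{\alpha,\infty}\ge\Phi(\kappa_*z)$. The concavity of $\log\Phi$ gives

$$
\log\Phi(z)\ge\frac1\alpha\int_0^\alpha\log u\,du=\log(\alpha/e).
$$

Hence

$$
c_{\alpha,\infty}\ge\Phi\big(\kappa_*\Phi^{-1}(\alpha/e)\big). \tag{15}
$$

If $\alpha$ is the right-hand side of (4), then (15) reads $c_{\alpha,\infty}\ge x$, and (4) follows. ∎

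*Proof of Proposition 1.* Apply (14) with $u(x,y)=\Phi(-\lambda(y+\mu\sqrt{1-\rho}))$ to obtain the expansion of $\bar p_n$. Next, apply it with $u(x,y)=\mathbb 1\{\sqrt\rho\,y-\sqrt{1-\rho}\,x\le t\}$ for each $t$. This shows that the law of $\xi_I$ given $D_n$ converges in probability to the standard normal law. Since $\mathcal T_I=\sqrt{1-\rho}\,W_n^*+\sqrt\rho\,\xi_I+o_{\mathbb P}(1)$, the expansion of the median follows. The last statement follows from (15), because $W_n^*$ converges in distribution to $N+\mu$ and $\kappa_*=\kappa(\rho)$. ∎

### 7.3 Proofs for Section 5

*Proof of Theorem 4.* The functions $\varphi_I$, $\omega$ and $\phi_I$ are bounded by a constant that does not depend on $A_I$. Put

$$
\zeta(O,t)=\int_{[0,t)}\frac{dM^G(u)}{1-H(u)},
$$

which is centered and bounded for $t\le\tau$. The i.i.d. representation of the Kaplan–Meier estimator (see Lo and Singh, 1986) gives

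$$
\sup_{t\le\tau}\Big|\frac{1-G(t)}{1-\hat G(t-)}-1-\frac1{n_2}\sum_{j\notin I}\zeta(O_j,t)\Big|=o_{\mathbb P}(n^{-1/2}).
$$

This remainder does not involve $A_I$. Therefore

$$
\frac1{n_2}\sum_{i\notin I}\varphi_I(T_i,Z_i)\hat\omega_i=\frac1{n_2}\sum_{i\notin I}\varphi_I(T_i,Z_i)\omega_i+\frac1{n_2^2}\sum_{i,j\notin I}\varphi_I(T_i,Z_i)\omega_i\,\zeta(O_j,T_i)+o_{\mathbb P}(n^{-1/2}).
$$

Given the split and the training data, the double sum is a V-statistic whose kernel is uniformly bounded and centered in $O_j$. It differs from its Hoeffding projection by $O(1/n)$ in $L^2$, uniformly in $A_I$. By Fubini's theorem, this projection is the test-sample mean of $\int_0^\tau\bar\varphi_I\,dM^G/(1-H)$.

The left-hand side equals $(\hat\pi_I-\pi_I)\,n_2^{-1}\sum_{i\notin I}\hat\omega_i/F(\tau)$, and $n_2^{-1}\sum_{i\notin I}\hat\omega_i\to F(\tau)$ in probability. Hence

$$
\sqrt{n_2}\,(\hat\pi_I-\pi_I)=\frac1{\sqrt{n_2}}\sum_{i\notin I}\phi_I(O_i)+o_{\mathbb P}(1). \tag{16}
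$$

For fixed $A_I$, independent censoring implies that $\phi_I(O)$ has conditional mean $\varphi_I(T^*,Z)$ given $(T^*,Z)$. Thus $\phi_I$ is centered, and its variance satisfies $\sigma_I^2\ge\pi_I(1-\pi_I)$.

We next check that $\hat\sigma_I^2-\sigma_I^2\to0$ in probability. The estimators of $G$, of its cumulative hazard and of $H$ are uniformly consistent on $[0,\tau]$ and do not involve $A_I$. For each $u$, the weighted means of $\mathbb 1_{A_I}(T,Z)\mathbb 1\{T>u\}$ and of $\mathbb 1\{T>u\}$ are consistent uniformly in $A_I$, by Chebyshev's inequality. They are monotone in $u$, and the increments of their population versions are bounded by those of $F$. The convergence is thus also uniform in $u$.

The function $\bar\varphi_I/(1-H)$ has uniformly bounded variation on $[0,\tau]$. Integration by parts then gives $\max_{i\notin I}|\hat\phi_I(O_i)-\phi_I(O_i)|\to0$ in probability. The consistency of $\hat\sigma_I^2$ follows from the boundedness of $\phi_I$.

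On $\{1/4\le\pi_I\le1/2\}$, set $f_I=\phi_I/\sigma_I$. This function is standardized and uniformly bounded. By (16),

$$
\mathcal T_I\le\sqrt{n_2}\,(\hat\pi_I-\pi_I)/\hat\sigma_I=X_I+o_{\mathbb P}(1).
$$

Elsewhere, let $f_I$ be any fixed bounded standardized function. On $\{\pi_I<1/4\}$, we have $\mathcal T_I\to-\infty$ in probability, so (1) holds there too. The event $\{\pi_I>1/2\}$ has vanishing probability by assumption. This proves (1) and (2). ∎
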